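# Capacity Spectra in Networked Supervisory Control of Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A networked supervisor learns about its plant through a channel of finite capacity, and synthesis methods take this capacity as given. This paper asks for which capacities a supervisor exists. The setting is the timed framework of Rashidinejad, Reniers, and Fabian, in which observations made between two ticks may be reordered and those that meet a full channel are lost. Both delays are assumed to be positive, and supervisors may not overflow the control channel. The set of workable capacities is called the capacity spectrum. It is shown that, as the plant and the observation delay vary, the spectra are exactly the sets decidable in time polynomial in the capacity. For instance, one finite plant has a supervisor if and only if the capacity is prime. Moreover, for every fixed choice of positive delays, it is undecidable whether any capacity works, and the least workable capacity has no computable bound. In contrast, if the observation channel is FIFO, enlarging it never destroys the existence of a supervisor.

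**Index Terms**—Channel capacity, discrete-event systems, networked control, nonblockingness, supervisory control, time delays, undecidability.

## I. Introduction

Controlling a system over a network requires choosing buffer sizes. The usual expectation is that a small buffer loses information and a large one costs memory, so that the designer only has to find the smallest size that suffices.

For timed discrete-event systems (TDESs) [2], this choice appears in the networked supervisory control (NSC) framework of Rashidinejad, Reniers, and Fabian [1]. Three features of that framework matter here:

1) Finite capacity. An observation that finds the channel full is lost.

2) Disordered observations. Events executed between two consecutive ticks may reach the supervisor in any order.

3) Activity loops. The plant may have cycles without a tick, so there need not be a capacity that avoids all losses.

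In [1], a supervisor is synthesized for a given capacity. It is remarked there that a shortage of capacity makes the solution more conservative, and a condition for avoiding losses is given. How the existence of a supervisor depends on the capacity is not studied.

The same is true of related work (see [3] for an overview). Lin [4] gives existence conditions under bounded delays and prescribed losses. Zhu et al. [5] treat non-FIFO channels with given buffer sizes. Lin et al. [6] allow infinite capacities, but count delays in plant events, which bounds the occupancy of the observation channel. They also note that the supervisor observes the commands it sends, so that synthesis based on normality [7] applies. That idea is used below for a fixed capacity. Tripakis [8] proves undecidability for two controllers that communicate with unbounded delay, whereas the present setting has one supervisor and constant delays. Table I summarizes the closest works.

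| Citation | Observation capacity | Problem |
|---|---|---|
| [1], [5] | given | synthesis |
| [6] | infinite, with bounded occupancy | synthesis |
| This paper | to be chosen | set of all workable capacities |

*Table I. The role of the observation capacity.*

Outside supervisory control, additional memory can make a paging algorithm worse [9], and it is undecidable whether communicating automata behave independently of their buffer sizes [10]. Those results concern a fixed algorithm or protocol. Here the supervisor is redesigned for each capacity. The term *spectrum*, and the idea of describing all spectra by a complexity class, come from finite model theory [11].

For positive delays and supervisors that do not overflow the control channel, this paper proves the following results, which to the best of our knowledge are new:

1) Characterization. The sets of workable capacities are exactly the sets decidable in time polynomial in the capacity. The observation delay may depend on the set.

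2) Undecidability. For any fixed delays, the existence of a workable capacity is $\Sigma^0_1$-complete. Deciding whether all sufficiently large capacities work is $\Sigma^0_2$-complete.

3) Role of disorder. With a FIFO observation channel, the sets of workable capacities are exactly the upward closed sets.

Section II formulates the problem. Sections III and IV give the first two results, Section V treats the FIFO channel and other variants, and Section VI concludes. Technical lemmas and proofs are collected in the appendices.

## II. Channel Dimensioning Problem

### A. NSC Framework

A plant is a finite deterministic automaton $G=(A,\Sigma_a\cup\{\mathit{tick}\},\delta_G,a_0,A_m)$. The active events $\Sigma_a$ are partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_{uc}$. The events in $\Sigma_{\mathit{for}}\subseteq\Sigma_a$ are forcible. Each $\sigma\in\Sigma_c$ has a *command* $\sigma_e\in\Sigma_e$, and each $\sigma\in\Sigma_a$ has a *delivery* $\sigma_o\in\Sigma_o$. These are the enabling and observed events of [1].

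A *network* $\nu=(N_o,N_c,L)$ consists of the observation delay, the control delay, and the capacity of the control channel. The capacity of the observation channel is $M$. Throughout, all four numbers are positive integers.

**Definition 1 (Open Loop).** The automaton $H_M$ has states $(a,m,l)$. Here $a\in A$, $m$ is a multiset of at most $M$ entries from $\Sigma_a\times[0,N_o]$, and $l$ is a list of at most $L$ entries from $\Sigma_c\times[0,N_c]$. An entry with counter $0$ is *due*. Initially $a=a_0$ and both channels are empty. A state is marked if $a\in A_m$. The transitions are as follows.

1) A command $\sigma_e$ appends $(\sigma,N_c)$ to $l$ if $|l|<L$, and has no effect otherwise.

2) An active event $\sigma$ can occur if $G$ enables it, and it updates $a$. If $\sigma\in\Sigma_c$, the head of $l$ must be $(\sigma,0)$, and this entry is removed. If $|m|<M$, the event is *admitted*, which adds $(\sigma,N_o)$ to $m$. Otherwise it is *lost*.

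3) A delivery $\sigma_o$ can occur if $(\sigma,0)\in m$, and it removes one such entry.

4) The event *tick* can occur if $G$ enables it and $m$ has no due entry. It updates $a$, removes the due entries of $l$, and decrements all other counters. ■

A *supervisor* $\mathit{NS}$ is a deterministic automaton, not necessarily finite, over $\Sigma_{\mathit{NS}}=\Sigma_e\cup\Sigma_o\cup\{\mathit{tick}\}$. The synchronous product $\mathit{NSP}=\mathit{NS}\,\|\,H_M$ is the timed asynchronous composition of [1]. A *run* is a word executable from the initial state. Its *projection* is obtained by erasing the active events.

**Definition 2 (Proper Supervisor).** $\mathit{NS}$ is *proper* if the following hold at every reachable state of $\mathit{NSP}$:

- (P1) a marked state is reachable;
- (P2) a state that enables *tick* is reachable;
- (P3) if $G$ enables *tick*, then $\mathit{NSP}$ enables *tick* or an event of $\Sigma_{\mathit{for}}\cup\Sigma_e\cup\Sigma_o$;
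- (P4) if $|l|=L$, no command is enabled. ■

Conditions (P1)–(P3) are nonblockingness, time-lock freeness, and timed networked controllability from [1]. Condition (P4) is added here. It imposes on the supervisor the purpose of Assumption 2 of [1], namely that no command is dropped. Section V-B states which results need it.

### B. Motivating Examples

For disjoint regular languages $U_0,U_1$ of uncontrollable events, consider the following *guessing plant*. It executes a word of $U_b$ for some $b\in\{0,1\}$, then $N_c$ ticks, and then waits in a *tick* self-loop. From there, the controllable event $g_b$ leads to a state *ok*, and $g_{1-b}$ leads to a state *dead*. Here and in all later constructions, *ok* is the only marked state, *ok* and *dead* have only a *tick* self-loop, and no event is forcible.

If the observation always determines $b$, a proper supervisor sends the command for $g_b$ every $N_c+1$ ticks once it knows $b$. If some observation is consistent with both values, any continuation that reaches *ok* for one value reaches *dead* for the other.

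**Example 1 (Harmful Capacity).** Let $U_b=\{s_bs_{1-b}\}$. For $M=1$, only $s_b$ is admitted, which reveals $b$. For $M\ge2$, both events are admitted and may be delivered in either order. Thus only $M=1$ works, and every capacity that avoids losses fails.

**Example 2 (No Threshold).** Let $U_b=(s_bs_{1-b})^*s_b$. For odd $M$, the admitted prefix has odd length, so $s_b$ is in the majority. For even $M$, a long word yields $M/2$ copies of each event. Thus exactly the odd capacities work.

### C. Problem Formulation

**Definition 3 (Capacity Spectrum).** $\mathrm{Spec}(G,\nu)$ is the set of all $M\ge1$ for which a proper supervisor exists. ■

The problem is to determine which sets are capacity spectra, and whether a workable capacity can be computed from $G$ and $\nu$.

## III. Characterization of Capacity Spectra

### A. Fixed Capacity

The ticks divide a run into *rounds*, numbered from $0$. An event admitted in round $t$ is delivered in round $t+N_o$.

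Consider a state $(a,m,l)$ at the start of a round. Its *room* is $r=M-|m|$. A word $u\in\Sigma_a^*$ is *executable* if $\delta_G(a,u\,\mathit{tick})$ is defined and the controllable events of $u$ form a prefix of the due commands in $l$. If $m$ has $D$ due entries, a *selection* is a set $I$ of positions of $u$ with

$$\{1,\dots,\min(r,|u|)\}\subseteq I,\qquad |I|\le r+D .$$

**Property 1 (One Round).** In every completed round, the admitted positions form a selection. Conversely, let $u$ be executable, let $I$ be a selection, and let $o\in(\Sigma_e\cup\Sigma_o)^*$ deliver exactly the due entries. Then $H_M$ can execute an interleaving of $u$ and $o$, followed by *tick*, that admits exactly the positions in $I$.

*Proof:* See Appendix B-A. ■

**Property 2 (Fixed Capacity).** It is decidable whether $M\in\mathrm{Spec}(G,\nu)$. If so, there is a finite proper supervisor. For fixed $G$ and $\nu$, the decision takes time polynomial in $M$.

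*Proof:* See Appendix B-B. ■

### B. Ring Plant

For the converse, the observation channel is used as the memory of a machine. The machine divides $M$ tokens among $N\ge3$ slots, whose values $w_i$ are indexed modulo $N$. Table II lists its operations. The last column is explained in Definition 5.

| Operation | Precondition | Enabled | Effect on slots $i,i+1,\dots$ | Block |
|---|---|---|---|---|
| keep$_i$ | none | always | none | $s\,e^+\,\mathit{tick}$ |
| join$_i$ | none | always | $(v,v')\to(0,v+v')$ | $s\,\mathit{tick}\;e^*\,\mathit{tick}$ |
| eq$_{i,j}$ | $w_i\ge j$, $w_{i+1}=0$ | $w_i=j$ | $(v,0)\to(0,v)$ | $s\,\mathit{tick}\;e^j\,\mathit{tick}$ |
| gt$_{i,j}$ | $w_i\ge j$, $w_{i+1}=0$ | $w_i>j$ | $(v,0)\to(0,v)$ | $s\,\mathit{tick}\;e^{j-1}s\,\bar s\,e^*\,\mathit{tick}$ |
| split$_i$ | $w_i\ge1$, $w_{i+1}=w_{i+2}=0$ | always | $(v,0,0)\to(0,1,v-1)$ | $s\,\mathit{tick}\;e\,\mathit{tick}\;e^*\,\mathit{tick}$ |

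*Table II. Ring operations, for $0\le i<N$ and constants $j\ge1$.*

**Definition 4 (Ring Program).** A ring program has finitely many locations, including an initial one and *stop*, and finitely many instructions. An instruction has a source, a label in $\{0,1\}$, an operation, and a target.

A play starts at the initial location with slot values $(M,0,\dots,0)$. At a location other than *stop*, Controller chooses a label, and Opponent executes an enabled instruction with that source and label. At every reachable configuration outside *stop*, each label must have an enabled instruction, and the preconditions of all outgoing instructions must hold. The program *accepts* $M$ if Controller can avoid *stop* forever. ■

**Definition 5 (Ring Plant).** Given a ring program $\mathcal R$ and $N_c$, fix a multiple $T\ge3N+N_c+3$ of $N$. The plant $G_{\mathcal R}$ has controllable events $c_0,c_1,g_0,g_1$. Its uncontrollable events are $s_0$, $s_1$, and one event $e$ for each instruction $e$. It stores a bit $b$, and we write $s=s_b$ and $\bar s=s_{1-b}$.

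From a state $(q,b)$ with $q\ne\mathit{stop}$, the plant performs a *step* of $T$ rounds, numbered $0,\dots,T-1$.

1) It executes $s$, after which exactly the four controllable events are enabled. The guess $g_b$ leads to *ok*, and $g_{1-b}$ leads to *dead*.

2) After $c_\gamma$, it executes a word of $e^+\,\mathit{tick}$ for any instruction $e$ with source $q$ and label $\gamma$. This first round counts as a keep block.

3) If the operation of $e$ has index $i$, its block from Table II starts in round $2N+i$. All other rounds are keep blocks. The step ends in $(q',b)$, where $q'$ is the target of $e$.

The state $(\mathit{stop},b)$ has only a *tick* self-loop and the two guesses. The plant begins with a step for a dummy keep instruction whose target is the initial location. In that step, round $0$ is just $e^+\,\mathit{tick}$. Round $1$ may begin with either $s_0$ or $s_1$, which fixes $b$. ■

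With $N_o=N$, slot $i$ is represented by the events admitted in the latest round congruent to $i$ modulo $N$. The leading $s$ of each block is a *probe*, which can be lost only if the channel is full. Hence the plant can hide $b$ only by replacing every observation that leaves the channel. This forces it to carry out the operations exactly, although it cannot count.

**Property 3 (Ring Plant).** For all $N_c,L\ge1$, $\mathrm{Spec}(G_{\mathcal R},(N,N_c,L))$ is the set accepted by $\mathcal R$.

*Proof:* See Appendix B-C. ■

**Theorem 1 (Characterization).** Fix $N_c,L\ge1$, and let $S$ be a set of positive integers. The following are equivalent:

1) $S=\mathrm{Spec}(G,(N_o,N_c,L))$ for some plant $G$ and some $N_o\ge1$.

2) For every sufficiently large $N_o$, there is such a plant.

3) Membership of $M$ in $S$ is decidable in time polynomial in $M$.

*Proof:* See Appendix B-D. ■

**Example 3 (Arithmetic Spectra).** The primes, the squares, the factorials, and their complements are all capacity spectra.

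## IV. Undecidability for Fixed Delays

The ring plant needs several slots, and hence a delay of several ticks. When $N_o=1$, only the number of events admitted in the previous round affects the room. This section shows that one such number suffices for undecidability.

### A. Register Plant

**Definition 6 (Register Machine).** A register machine has finitely many locations, including distinct initial and final ones $q_0$ and $q_f$. For a parameter $K\ge1$, its register $z$ starts at $K-1$. An instruction $(q,\lambda,\eta,q')$, with $\lambda\in\{0,1,2\}$ and $\eta\in\{0,1\}$, moves from $q$ to $q'$ and performs

$$z\leftarrow K-1-\lambda z-\eta .$$

It is enabled if the result is nonnegative and, when $\lambda=0$, if $z=0$. The machine is nondeterministic, and it *accepts* $K$ if it can reach $q_f$. ■

The register is represented by the room $r=2z+1$, where $M=2K+\pi$ and $\pi\in\{0,1\}$. For each instruction and each $\pi$, take a separate alphabet of uncontrollable events

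$$\Gamma=\{d,p,h,\alpha_1,\dots,\alpha_{2\lambda}\}.$$

Put $n=1+2\eta+\pi$, $\Lambda=\Gamma\cap\{\alpha_1,\alpha_2\}$, and $\Lambda'=\Gamma\cap\{\alpha_3,\alpha_4\}$. The *main words* are those of

$$d\,\Lambda^*\,p\,d^{\,n-1}\Lambda'^{*}.$$

The *error words* are the following:

- (E1) the words of $p\,\Gamma^*$;
- (E2) the words of $\Lambda^*h\,\Gamma^*$;
- (E3) the words over $\Gamma$ with fewer than $n$ occurrences of $d$;
- (E4) the words of $(\alpha_i\alpha_j)^*\alpha_i^+(\Gamma\setminus\{\alpha_i,\alpha_j\})^*$, for $i\ne j$.

The main words and the error words form disjoint regular languages.

**Definition 7 (Register Plant).** Given a register machine $\mathcal M$ and a network $\nu$, let $\tau=\mathit{tick}^{N_o}$. The plant $G_{\mathcal M}$ has a single controllable event $f$ and starts in the state *wait*.

1) From *wait*, a chain of $N_o+N_c+1$ ticks leads to *init*.

2) From *init*, the word $\beta_\pi^{1+\pi}\tau$ leads to $(q_0,\pi)$, for $\pi=0,1$. The events $\beta_0,\beta_1$ occur nowhere else.

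3) From $(q,\pi)$ with $q\ne q_f$, a trim deterministic automaton reads words $u\tau$. If $u$ is a main word of an instruction leaving $q$, it leads to $(q',\pi)$, where $q'$ is the target. If $u$ is an error word of such an instruction, or is empty, it leads to *err*.

4) Both states $(q_f,\pi)$ are identified with a state *acc*, which has a *tick* self-loop. From *acc*, $f$ leads to *ok*.

5) The state *err* has self-loops for *tick* and for all letters of the alphabets $\Gamma$. From *err*, $f$ leads to *dead*.

6) From *acc* and *err*, a reset event $\rho$ leads to *wait*. ■

The supervisor can risk $f$ only after observations that exclude *err*. The error words are chosen so that only exact register updates produce such observations.

**Property 4 (Register Plant).** $\mathrm{Spec}(G_{\mathcal M},\nu)=\{M\ge2\mid\mathcal M\text{ accepts }\lfloor M/2\rfloor\}$.

*Proof:* See Appendix B-E. ■

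### B. Choosing a Capacity

**Theorem 2 (Undecidability).** Fix any network $\nu$ with $N_o,N_c,L\ge1$, for instance $(1,1,1)$. Given a plant $G$:

1) deciding whether $\mathrm{Spec}(G,\nu)\ne\varnothing$ is $\Sigma^0_1$-complete;

2) deciding whether $\mathrm{Spec}(G,\nu)$ contains all sufficiently large $M$ is $\Sigma^0_2$-complete.

Moreover, no computable function of $G$ bounds the least element of every nonempty spectrum.

*Proof:* See Appendix B-F. ■

## V. Possible Variants

### A. FIFO Observation Channel

In the FIFO variant of Definition 1, $m$ is a list, admitted entries are appended, and only the head can be delivered.

**Theorem 3 (FIFO Spectra).** Fix any network with $N_o,N_c,L\ge1$. In the FIFO variant, with properness as in Definition 2, the spectra are exactly $\varnothing$ and the sets $\{M\mid M\ge j\}$ for $j\ge1$.

*Proof:* See Appendix B-G. ■

The proof lets a supervisor for capacity $M+1$ discard some observations and pass the rest to a supervisor for capacity $M$. The difficulty is that the losses of the smaller channel depend on an interleaving that the supervisor cannot see.

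### B. Other Notions of Properness

In Properties 3 and 4, the constructed supervisors never refuse a delivery, and the impossibility arguments use only (P1) and (P2). Both properties therefore remain true if (P4) is dropped, or if supervisors must accept every delivery.

The decision procedure of Property 2 also works without (P4). Hence Theorem 2 holds for properness exactly as defined in [1]. The polynomial time bound and Theorem 3 are proved only under (P4).

### C. Plants Without Activity Loops

If every cycle of $G$ contains *tick*, as in [2], each round has fewer than $|A|$ active events. Nothing is then lost for $M\ge(N_o+1)|A|$, and all such capacities give the same reachable open loop. The spectrum is thus finite or cofinite, and Property 2 computes it. By Example 1, it need not be upward closed.

## VI. Conclusions and Future Work

This paper determines which sets of observation capacities can admit a networked supervisor, for positive delays and without command overflow. With a FIFO channel, the workable capacities are described by a threshold. With disordered observations and activity loops, they can form any set decidable in time polynomial in the capacity, and no algorithm can tell whether one exists.

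Two questions are left open: whether one observation delay suffices for all the sets in Theorem 1, and whether the existence of a FIFO threshold is decidable.

## Appendix A: Technical Lemmas

**Lemma 1 (Programming the Ring).** Let $S$ be decidable in time polynomial in $M$. For every sufficiently large $N$, some ring program with $N$ slots accepts exactly $S$.

*Proof:* Two-way alternating multihead finite automata accept exactly the languages decidable in deterministic polynomial time [12], [13]. Take one, with $k-1$ heads, that accepts $\{1^M\mid M\notin S\}$. Let $N\ge k+2$.

A test is implemented by offering both eq$_{i,j}$ and gt$_{i,j}$, exactly one of which is enabled. The program first tests $M=1,\dots,k$ in turn. If it finds $M$, it enters a keep loop when $M\in S$ and goes to *stop* otherwise. Assume from now on that $M>k$.

The location records which slots are positive. Joining a positive slot with a following empty one exchanges the two. Hence all empty slots can be gathered behind any chosen positive slot without changing the cyclic sequence of positive values. In this way, $k-1$ splits produce positive values $(v_1,\dots,v_k)=(1,\dots,1,M-k+1)$.

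Regard the numbers $v_i-1$ as counters with total $M-k$. After gathering the empty slots behind $v_i$, the program can test whether $v_i=1$. If $v_i>1$, a split and two joins perform

$$(v_{i-1},v_i,0,0)\to(v_{i-1},0,1,v_i-1)\to(0,0,v_{i-1}+1,v_i-1).$$

By repetition around the ring, a unit can be moved from any nonzero counter to any other counter.

The sorted head positions divide $[0,M+1]$ into $k$ gaps of total length $M+1$. Represent each gap by a counter plus a nonnegative offset, where the offsets sum to $k+1$. The offsets and the order of the heads are stored in the location. Initially, the last gap has length $M+1$.

A head scans an endmarker exactly when all gaps on the corresponding side vanish. After heads at the same position have been reordered, moving a head transfers one unit between adjacent gaps. This is done on the offsets when possible, and on the counters otherwise.

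The program can thus simulate the automaton. Opponent makes the existential choices and Controller the universal ones. Accepting configurations lead to *stop*, and rejecting ones to a keep loop. Opponent can force *stop* exactly when $M\notin S$. ■

A completed round of the ring plant is *balanced* if it admits $s_0$ and $s_1$ equally often. An execution of a block is *faithful* if its rounds are balanced and it ends with a full observation channel.

**Lemma 2 (Blocks).** Let $N_o=N$. Suppose that a block starts with a full channel and that the precondition of its operation holds. It has a faithful execution if and only if the operation is enabled. Every faithful execution has the effect given in Table II.

*Proof:* Apply Property 1. The first round has room $0$ and $w_i$ due entries. It is balanced exactly when the probe is lost, which is possible. A keep block ends with a full channel exactly when it admits $w_i$ events, which is also possible.

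In every other block, a balanced first round admits nothing. The second round then has room $w_i$ and $w_{i+1}$ due entries. A join block fills the channel exactly when this round admits $w_i+w_{i+1}$ events, which is possible.

In the remaining blocks, nothing is due after the first round. Each later round therefore admits exactly the first $\min(r,|u|)$ letters of its word $u$.

- For eq$_{i,j}$, it admits $j$ events, which fill the channel exactly when $w_i=j$.
- For gt$_{i,j}$ with $w_i=j$, it admits $s$ and loses $\bar s$. If $w_i>j$, it admits both, and $e^*$ can fill the channel.
- For split$_i$, the second round admits one event. The third fills the channel exactly when it admits $w_i-1$ events, which is possible. ■

**Lemma 3 (Balanced Runs).** Let $N_o=N$, and consider a run of the open loop of $G_{\mathcal R}$ in which no guess has been executed.

1) If all completed rounds are balanced, the instructions of the completed steps form a play. For each such step, its rounds $1,\dots,N$ admit exactly $M$ events, all equal to its instruction.

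2) The first unbalanced round, if there is one, admits $s_b$ and not $s_{1-b}$.

*Proof:* A probe is the first active event of its round, so it can be lost only if the room is $0$. Hence a block that is followed by a balanced round ends with a full channel. In the same way, a balanced round $1$ forces the initial values $(M,0,\dots,0)$.

Proceed by induction over the blocks, using Lemma 2. The preconditions hold because the configuration is reachable in the program. Every step ends with a keep block, so its operation is checked within the step. Finally, the channel is full at the start of round $N+1$ of the step, and its contents come from rounds $1,\dots,N$. This proves 1).

For 2), the event $s_{1-b}$ occurs only in the second round of a gt block. If all earlier rounds are balanced, the same induction shows that the precondition holds. Nothing is then due, so a prefix is admitted, and $s_b$ precedes $s_{1-b}$. ■

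For the next lemma, fix an instruction of a register machine and a parity $\pi$. Consider a round with room $r$ in which all entries of $m$ are due, so that $r+D=M$. A multiset is *obtained* from a word if it consists of the letters at the positions of a selection. It is *clean* if it is obtained from a main word and from no error word.

**Lemma 4 (Clean Multisets).** A clean multiset exists if and only if $r=2z+1$ for an integer $z\ge0$ such that $2\lambda z+n\le M$, with $z=0$ when $\lambda=0$. It then consists of $n$ copies of $d$ and $z$ copies of each $\alpha_i$.

*Proof:* Let $v$ be clean. Since $|v|\le M$, it is obtained without loss from every ordering of its letters. It contains no $h$, because main words contain none. By (E1), it contains no $p$. By (E3), it contains exactly $n$ copies of $d$. By (E4), all $\alpha_i$ have the same multiplicity $z$. Put $z=0$ if $\lambda=0$.

Suppose that $2z\ge r$. List first the $2z$ letters of $v$ from $\Lambda$, then $h$, then the rest of $v$. This is a word of (E2), and $v$ is obtained from it by losing only $h$. Hence $2z<r$.

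In a main word from which $v$ is obtained, $p$ is lost and so lies beyond position $r$. The first $r$ letters are admitted, and they are $d$ and $r-1$ letters from $\Lambda$. Thus $2z\ge r-1$, and so $r=2z+1$.

Conversely, assume the conditions. The stated multiset is obtained by losing only $p$ from $d(\alpha_1\alpha_2)^zp\,d^{\,n-1}(\alpha_3\alpha_4)^z$, where letters outside $\Gamma$ are omitted. It is not obtained from any error word:

- In (E1), $p$ is admitted because $r\ge1$.
- In (E2), either $h$ is admitted, or at least $r>2z$ letters from $\Lambda$ are.
- In (E3), there are too few copies of $d$.
- In (E4), consider the initial factor over $\{\alpha_i,\alpha_j\}$. Either at least $r>2z$ of its letters are admitted, or it is admitted entirely, in which case the two multiplicities differ. ■

The last lemma encodes a computation in the digits of a number. A closely related encoding, by a shift of unknown length, is used in [14].

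**Lemma 5 (Programming the Register).**

1) From a Turing machine, one can compute a register machine that accepts some $K$ if and only if the Turing machine halts on a blank tape.

2) From an index of a computably enumerable set, one can compute a register machine that accepts all but finitely many $K$ if and only if the set is finite.

*Proof:* Write an instruction as $(\lambda,\eta)$, and call $(1,0)$ a *flip*. Pairs of instructions give the following operations:

- $(0,0)$ and then a flip tests $z=0$.
- A flip and then $(1,1)$ performs $z\leftarrow z-1$, provided $z>0$.
- $(2,\eta)$ and then a flip performs $z\leftarrow2z+\eta$, provided $2z+\eta<K$.
- A flip and then $(2,1-\eta)$ performs $z\leftarrow2z+\eta-K$, provided $2z+\eta\ge K$.

The machine can therefore perform $z\leftarrow(2z+\eta)\bmod K$ and learn whether a wrap occurred.

It recognizes $K=1$ by an initial zero test. Otherwise, it flips to $z=0$, sets $z=1$, and doubles until the first wrap. The result is $2^k-K$ with $k=\lceil\log_2K\rceil$, so the machine can decide whether $K=2^k$. In that case $z$ is a queue of $k$ bits, now all zero. Each doubling removes and reveals the leading bit and appends $\eta$.

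The queue simulates a deterministic Turing machine with a one-way infinite tape in the usual way. Each visited cell, together with the state if the head is there, is stored as a codeword of fixed length $\kappa$ that starts with $1$. One more such codeword marks the end, and zeros fill the rest. One pass through the queue computes the next configuration. The bounded lookahead is guessed and then verified.

A new cell is created by writing over $\kappa$ zeros. If a $1$ is met instead, the space is exhausted. Thus the simulation continues as long as at most $\lfloor k/\kappa\rfloor-1$ cells are used, and it detects when this first fails.

For 1), accept exactly when $K=2^k\ge2$ and the simulation halts before the space is exhausted.

For 2), simulate a machine that enumerates the set without repetition, never halts, and uses unbounded space. Accept $K=1$ and every $K$ that is not a power of two. For the other $K$, accept at exhaustion unless an element has been enumerated since the last cell was created. Each tape length lasts finitely many steps and corresponds to $\kappa$ values of $k$. Hence finitely many $K$ are rejected exactly when the set is finite. ■

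## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

The channel cannot be full before $r$ events have been admitted. Since $N_o\ge1$, only the $D$ due entries leave during the round. This gives both conditions on $I$.

Conversely, first execute $\min(r,|u|)$ letters of $u$. If letters remain, the channel is now full. Before each remaining letter whose position is in $I$, execute $o$ up to and including its next delivery. There are enough deliveries because $|I|\le r+D$. Execute every other letter immediately, so that it is lost. Finally, execute the rest of $o$ and *tick*. Since $N_c\ge1$, the commands in $o$ do not affect the due commands.

The same proof applies to the FIFO variant if $o$ delivers the due entries in order. ■

### B. Proof of Property 2

For $o\in\Sigma_{\mathit{NS}}^*$, let $B(o)$ be the set of states of $H_M$ reached by runs with projection $o$. The nonempty sets $B(o)$ are the states of the usual observer. Delete all commands at those sets that contain a state with $|l|=L$. Let $O$ be the reachable part of the result, with all states marked.

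*Decision procedure.* For a set $W$ of states of $O$, let $O_W$ be the restriction of $O$ to $W$. Let $\Phi(W)$ consist of those $B\in W$ such that (P1)–(P3) hold at the state $(B,x)$ of $O_W\|H_M$ for every $x\in B$. The map $\Phi$ is monotone, so iterating it from the set of all states gives its greatest fixed point $W^*$. If $B(\varepsilon)\in W^*$, then $O_{W^*}$ is a finite proper supervisor.

Conversely, let $\mathit{NS}$ be proper, and let $W$ consist of the sets $B(o)$ for projections $o$ of runs of $\mathit{NSP}$. For such an $o$, every run of $H_M$ with projection $o$ is a run of $\mathit{NSP}$. By (P4), these projections are therefore words of $O$. For each $x\in B(o)$, the continuations that witness (P1)–(P3) in $\mathit{NSP}$ also exist from $(B(o),x)$ in $O_W\|H_M$. Thus $\Phi(W)=W$, and so $B(\varepsilon)\in W^*$.

Without (P4), the same argument works if no commands are deleted.

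*Running time.* The procedure is polynomial in the sizes of $H_M$ and $O$. For fixed $G$ and $\nu$, the size of $H_M$ is polynomial in $M$. It remains to bound the size of $O$.

A round of a word of $O$ has at most $M$ deliveries. It also has at most $L$ commands, since each enters $l$ and none leaves in the same round. The *type* of the round is its sequence of commands together with the multisets of deliveries before, between, and after them. There are $O((M+1)^{(L+1)|\Sigma_a|})$ types.

Permuting the labels of the deliveries within a round changes neither the channel occupancy nor the state reached, because all the delivered entries are due from the start of the round. Thus rounds of the same type connect the same pairs of states of $H_M$.

If $o$ has fewer than $N_o$ ticks, then $B(o)$ is determined by at most $N_o$ types. Otherwise, write

$$o=o'\,o_1\,\mathit{tick}\cdots o_{N_o}\,\mathit{tick}\;o_{N_o+1},$$

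where the $o_i$ contain no tick, and $o'$ is empty or ends with a tick.

All runs with projection $o$ have the same multiset $m$ at the start of the round of $o_1$. Indeed, its entries with counter $i-1$ are those delivered in $o_i$, and no entry has counter $N_o$. Hence $B(o)$ is determined by the $N_o+1$ types and by the set of pairs $(a,l)$ for which $(a,m,l)$ is reachable at that moment with projection $o'$. The number of such sets is bounded independently of $M$. So $O$ has polynomially many states. ■

### C. Proof of Property 3

*Suppose that $\mathcal R$ accepts $M$.* Fix a winning strategy for Controller. The supervisor accepts all deliveries and has all states marked. In each round $nT-N_c$, for $n\ge1$, it withholds *tick* until it has sent one command. At all other times it enables *tick* and no command. The command is due in round $nT$, at the start of a step.

When it chooses this command, the supervisor knows the multisets admitted up to round $nT-N_c-N-1$. These include rounds $0,\dots,N+1$ of the current step. It acts as follows.

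- If a known round is unbalanced, it sends the guess indicated by the first such round.
- Otherwise, it reads the instructions from the rounds $1,\dots,N$ of the steps. If they form a play, it sends $c_\gamma$ for the label $\gamma$ prescribed by the strategy.
- In any remaining case, it sends $c_0$.

By Lemma 3, every guess is correct, so *dead* is unreachable. A command is due whenever the plant must execute one, so every round can be completed, which gives (P2). Condition (P3) holds because the supervisor accepts all deliveries and always enables *tick* or a command. Condition (P4) holds because $T>N_c$.

For (P1), take any run and extend it to *ok* or to the next multiple of $T$ ticks. Suppose that all its rounds are balanced. By Lemma 3, it represents a play consistent with the strategy, so the plant is not at *stop*.

Continue with the next step, making all deliveries of each round before its probe. Since $M\ge1$, one of the first $N$ rounds has positive room or a due entry. Its probe is admitted. Thus every run can be extended to reach *ok* or to contain an unbalanced round. In the latter case, all sufficiently late commands are $g_b$, and the plant can execute one of them.

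*Suppose that $\mathcal R$ does not accept $M$.* The game has finitely many configurations, so Opponent has a strategy that forces *stop*. Assume that a supervisor satisfies (P1) and (P2).

By (P2), at the start of any round the supervisor enables some word $o\,\mathit{tick}$, where $o$ has no tick and delivers exactly the due entries. By Property 1, every executable word and every selection can therefore be realized in $\mathit{NSP}$.

Build a run with $b=0$ that fills the channel in round $0$ and then uses only faithful blocks. At the start of each later step, (P2) implies that a command is due. If the first due command is $c_\gamma$, execute Opponent's reply to $\gamma$, which Lemma 2 permits. After finitely many steps, either the first due command is a guess or the plant is at *stop*.

Now exchange the active events $s_0$ and $s_1$ throughout the run, leaving the deliveries unchanged. The same positions are admitted, and every round admits the same multiset because it is balanced. No entry is delivered in the round in which it is admitted. The result is therefore a run of $\mathit{NSP}$ with $b=1$ that ends with the same supervisor state and channel contents.

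If the first due command is a guess, it leads to *dead* in one of the two runs. If the plant is at *stop*, then (P1) gives a continuation of the first run whose only active event is $g_0$. The same continuation takes the second run to *dead*. Both cases contradict (P1). ■

### D. Proof of Theorem 1

Property 2 shows that 1) implies 3). Lemma 1 and Property 3 show that 3) implies 2). Clearly, 2) implies 1). ■

### E. Proof of Property 4

The observation channel is empty at *init*. From there until *acc* or *err*, active events occur only every $N_o$ rounds. All entries are due at the start of such a round, so Lemma 4 applies.

After the start word $\beta_\pi^{1+\pi}$, the room is $\max(M-1-\pi,0)$. This is odd exactly when $M=2K+\pi$ with $K\ge1$, and it then equals $2(K-1)+1$. A round that admits a clean multiset changes the room from $2z+1$ to

$$M-(2\lambda z+n)=2(K-1-\lambda z-\eta)+1 .$$

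By Lemma 4, such a round exists exactly when the instruction is enabled. Hence $M\ge2$ and $\mathcal M$ accepts $\lfloor M/2\rfloor$ if and only if the plant can pass from *init* to *acc* so that every main word yields a clean multiset. Call this a *clean passage*.

*Suppose that a supervisor satisfies (P1).* Take a run that ends by entering *ok*, and consider its last passage from *init* to *acc*. Assume that some main word in it yields a multiset that is not clean. By Property 1, replace this word by an error word that yields the same multiset, keeping the supervisor's events.

Neither word contains a controllable event. So the supervisor state and both channels are unchanged at the end of the round. The plant goes on to *err*, where it can repeat the remaining events of the run, and the final $f$ leads to *dead*. This contradicts (P1). The passage is therefore clean.

*Suppose that a clean passage exists.* Fix one. The supervisor accepts all deliveries and has all states marked. It watches for the multisets of this passage, beginning with that of the start word, at intervals of $N_o$ rounds. Whenever the last one has been delivered, in round $t$ say, it withholds *tick* in round $t+1$ until it has sent one command $f_e$. At all other times it enables *tick* and no command.

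The event $\beta_\pi$ identifies the start of a passage. Each later multiset is nonempty and so identifies its instruction. Being clean, it excludes the error words. By induction, the plant is in *acc* at the start of round $t$.

The command is due in round $t+1+N_c$. Even after an immediate reset, the plant does not reach *init* before round $t+N_o+N_c+1$, which is later. Thus $f$ is never executed in *err*. Also, each command has left $l$ before the next one is sent, which gives (P4).

Conditions (P2) and (P3) hold as in Appendix B-C. From every reachable state other than *ok*, the plant can return to *init*. By Property 1, it can then perform the fixed passage, wait in *acc*, and execute $f$. This gives (P1). ■

### F. Proof of Theorem 2

By Property 2, membership in the spectrum is decidable. So the two problems lie in $\Sigma^0_1$ and $\Sigma^0_2$, respectively. Halting on a blank tape is $\Sigma^0_1$-complete, and finiteness of a computably enumerable set is $\Sigma^0_2$-complete [15]. Lemma 5 and Property 4 give the required reductions.

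A computable bound on the least element, together with Property 2, would decide nonemptiness. ■

### G. Proof of Theorem 3

A plant without marked states has an empty spectrum. The guessing plant with $U_b=\{e^{j-1}s_b\}$ has spectrum $\{M\mid M\ge j\}$. It remains to prove that every spectrum is upward closed.

Let $H$ and $H'$ be the FIFO open loops with capacities $M$ and $M+1$, and write $N=N_o$. Let $\mathit{NS}$ be proper for $H$. We may assume that all its states are marked.

*The new supervisor.* A *flagging* of a word over $\Sigma_{\mathit{NS}}$ flags some of its deliveries. Let $x_t$ be the number of unflagged deliveries in round $t+N$, with $x_t=0$ for $t<0$. Put

$$r_t=M-(x_{t-N}+\dots+x_{t-1}),\qquad k_t=r_t+x_{t-N}.$$

The flagging is *valid* if the following hold for all $t\ge0$:

- (F1) any $N$ consecutive rounds contain at most one flag;
- (F2) none of the first $r_t$ deliveries of round $t+N$ is flagged;
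- (F3) $x_t\le k_t$.

Let $\mathit{NS}'$ generate the words that have a valid flagging such that erasing the flagged deliveries gives a word of $\mathit{NS}$. This language is prefix closed. All states of $\mathit{NS}'$ are marked.

By the FIFO property, the $j$th delivery of round $t+N$ is the $j$th entry admitted in round $t$. Flags can therefore also be viewed as attached to admitted entries.

*Coupling.* A state of $H'$ with at most one flagged entry *covers* the state of $H$ obtained by deleting that entry. From such a pair, every transition of $H'$ is matched by the same event in $H$. The exception is the delivery of the flagged entry, which is matched by no event. A new entry is flagged when $H'$ admits it and $H$ loses it. This happens only when no flagged entry is present, and $H'$ admits whenever $H$ does. So covering is preserved.

Conversely, every transition of $H$ is matched by the same event in $H'$, preceded if necessary by the delivery of the flagged entry.

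Flags created by the coupling preserve validity. For (F1), a flagged entry stays in the channel throughout the next $N-1$ rounds. For (F2), $H$ is full only after $r_t$ admissions in round $t$. For (F3), $H$ admits at most $k_t$ events in that round.

*Every run covers a run of $\mathit{NS}\|H$.* Let $\omega'$ be a run of $\mathit{NS}'\|H'$. Fix a flagging that witnesses that its projection is a word of $\mathit{NS}'$. Extend the flagging to all entries admitted in completed rounds, in increasing order of $t$: if round $t$ has no flagged entry and has a $(k_t+1)$th entry, flag that entry.

By (F3), such an entry has not been delivered. So the flagging of the projection is unchanged, and no later entry has a flag yet. Since $H'$ has capacity $M+1$, round $t$ admits at most $k_t+1$ entries. It admits at most $k_t$ if one of the previous $N-1$ rounds has a flagged entry. The extended flagging is therefore valid.

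Now construct a run of $H$ round by round. At the start of a completed round $t$, the room of $H$ is $r_t$, and by (F1) the room of $H'$ is at least $r_t$. By (F2) and (F3), the unflagged admitted positions form a selection for $H$. Property 1 gives a round of $H$ with the same active events that admits exactly these positions. Its supervisor events are those of $\omega'$ with the flagged delivery erased, so $\mathit{NS}$ allows it.

The control channels also agree at the end of the round. Indeed, $\mathit{NS}\|H$ could execute all commands and deliveries of the round before any active event. By (P4), the number of these commands plus the initial length of $l$ is at most $L$. Hence no command is dropped in either interleaving.

Match the final, incomplete round by the coupling. This gives a run $\omega$ of $\mathit{NS}\|H$ whose final open-loop state is covered by that of $\omega'$.

*Properness.* By the coupling, every continuation of $\omega$ in $\mathit{NS}\|H$ lifts to a continuation of $\omega'$. The flagging remains valid, so $\mathit{NS}'$ allows the lifted continuation. This gives (P1) and (P2). It also gives (P3), because a lifted transition begins with the same event or with a delivery.

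Finally, if $\omega'$ ends with a command, the coupling matches it in $\omega$ at a state with the same list $l$. Thus (P4) for $\mathit{NS}$ implies (P4) for $\mathit{NS}'$. ■
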